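# A Reflection Proof of the Convergence of the Cheney–Goldstein Cutting-Plane Method

Claude

*Autonomous unpublished manuscript*

**§ 1. Introduction.** The problem treated here is to minimize a convex function $F$ on a set $K=\{x\in E_n: G(x)\le 0\}$, where $F$ and $G$ are finite, continuous suprema of affine functions. The cutting-plane method replaces each supremum by a finite maximum and solves the resulting problem. It then adjoins affine functions ("cuts") which are nearly largest at the point found. The main theorem of CHENEY and GOLDSTEIN [*1*, § 22] says that the computed minima increase to the true minimum, and that the iterates have cluster points, all of them solutions. It assumes that $K$ is non-empty, that the coefficients are bounded, that the tolerance at step $m$ is $1/m$, and that $0$ is interior to the convex hull of the starting slopes.

That theorem is proved in full below, with boundedness weakened to the finiteness and continuity of $F$ and $G$, and with any tolerances tending to zero. The idea is to reflect a cluster point $y$ through an iterate $x^m$. The cut made at $x^m$ is bounded at $y$ because it is never discarded, and at $2x^m-y$ because it lies below the function being approximated. Its value at $x^m$ is the mean of its values at these two points.

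The method goes back to REMEZ [*2*] and was also developed by KELLEY [*3*]. The earlier convergence proofs known to me all control the cuts uniformly. A common bound on their slopes is used in [*1, 3*] and in the short textbook proof [*4*, § 4.1], which is the closest to the present one. Compactness of the set indexing the cuts is used by BLANKENSHIP and FALK [*5*] and in [*6*, Lemma 2] and [*7*, Theorem 3.1]. A common modulus of continuity and the Arzelà–Ascoli theorem are used by AKIAN, CHANCELIER and TRAN [*8*, § 3]. The simplification offered here is to remove this ingredient; § 6 makes the comparison precise.

The outline, namely that the iterates are bounded and that each cut constrains all later iterates, is taken from [*1, 3*]. Reflection through a point is an old device, familiar from the proof that a convex function bounded above is continuous [*9*, Chap. I, § 2]. I have not seen it used for the present purpose.

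**§ 2. Nomenclature.** The inner product of $E_n$ is written $[u,v]$, and the convex hull of $W$ is written $H(W)$. Let $b$ and $c$ be real functions on subsets $\Omega$ and $\Lambda$ of $E_n$, respectively. Put

$$R(A,x)=[A,x]-b(A),\qquad F(x)=\sup_{A\in\Omega}R(A,x),$$

$$S(B,x)=[B,x]-c(B),\qquad G(x)=\sup_{B\in\Lambda}S(B,x),$$

$$K=\{x: G(x)\le 0\},\qquad p=\inf_{x\in K}F(x).$$

*It is assumed throughout that $F$ and $G$ are real-valued and continuous on $E_n$.* This is so in the setting of [*1*], where $\Omega,\Lambda,b,c$ are bounded, since a finite supremum of functions with a common Lipschitz constant has that same constant. The unconstrained case $\Lambda=\emptyset$ is also allowed. In that case $K=E_n$, and every mention of $G$, $S$ and $B$ is to be omitted.

**§ 3. Lemma.** *Let $f$ be a continuous real function on $E_n$, and let $y$ be a cluster point of $x^1,x^2,\dots$. Suppose that affine functions $f_m\le f$, numbers $\varepsilon_m\to0$, and a real number $\lambda$ satisfy*

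$$f_m(x^m)\ge f(x^m)-\varepsilon_m,\qquad f_m(x^i)\le\lambda\quad(i>m).$$

*Then $f(y)\le\lambda$.*

*Proof.* For each $m$ the closed set $\{x: f_m(x)\le\lambda\}$ contains a tail of the sequence, and hence contains $y$. Since $x^m$ is the midpoint of $y$ and $2x^m-y$,

$$2f(x^m)-2\varepsilon_m\;\le\;2f_m(x^m)\;=\;f_m(y)+f_m(2x^m-y)\;\le\;\lambda+f(2x^m-y).$$

Letting $x^m\to y$ along a subsequence gives $2f(y)\le\lambda+f(y)$. Q.E.D.

**§ 4. Algorithm.** This is Algorithm IV of [*1*, § 21]. Fix positive tolerances $\varepsilon_m\to0$; the choice in [*1*] is $1/m$. Start from finite sets $\Omega^0\subset\Omega$ and $\Lambda^0\subset\Lambda$ such that

$$0\in\operatorname{int}H(W),\qquad W=\Omega^0\cup\Lambda^0. \tag{1}$$

At step $m=0,1,2,\dots$ let $x^m$ be any minimizer of $F^m$ on $K^m$, where

$$F^m(x)=\max_{A\in\Omega^m}R(A,x),\qquad K^m=\{x: S(B,x)\le0\ \text{ for all }B\in\Lambda^m\}.$$

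Choose $A^m\in\Omega$ and $B^m\in\Lambda$, subject for $m\ge1$ to

$$R(A^m,x^m)\ge F(x^m)-\varepsilon_m,\qquad S(B^m,x^m)\ge G(x^m)-\varepsilon_m. \tag{2}$$

Then put $\Omega^{m+1}=\Omega^m\cup\{A^m\}$ and $\Lambda^{m+1}=\Lambda^m\cup\{B^m\}$. (If $\Omega^0$ is empty, then $F^0\equiv-\infty$ and $x^0$ is any point of $K^0$.)

**§ 5. Theorem.** *Under the assumptions of §§ 2 and 4, suppose that $K$ is non-empty. Then the minimizers $x^m$ exist, and*

(i) *$F^m(x^m)\nearrow p$;*

(ii) *the sequence $\{x^m\}$ has cluster points, and every one of them belongs to $K$ and minimizes $F$ on $K$.*

*Proof.* By construction,

$$F^m\le F^{m+1}\le F,\qquad K^m\supset K^{m+1}\supset K. \tag{3}$$

Fix $v\in K$. The sets $L^m=\{x\in K^m: F^m(x)\le F(v)\}$ are closed and decreasing, and they contain $v$. The finitely many inequalities defining $L^0$ give a constant $M$ with $[w,x]\le M$ for all $x\in L^0$ and $w\in W$. The same bound holds for $w\in H(W)$, which by (1) contains a ball $\|w\|\le\delta$ with $\delta>0$. Hence $\delta\|x\|\le M$ on $L^0$, and each $L^m$ is compact. Therefore $x^m$ exists and lies in $L^m\subset L^0$, and the sequence has cluster points. Let $y$ be any one of them.

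By (3), $F^m(x^m)$ increases to a real number $\lambda\le p$. For $i>m$ we have $A^m\in\Omega^i$ and $B^m\in\Lambda^i$, so that

$$R(A^m,x^i)\le F^i(x^i)\le\lambda,\qquad S(B^m,x^i)\le0.$$

In view of (2), § 3 applies to $F$ with the cuts $R(A^m,\cdot)$, and to $G$ with the cuts $S(B^m,\cdot)$. It gives $F(y)\le\lambda$ and $G(y)\le0$. Thus $y\in K$ and $p\le F(y)\le\lambda\le p$, which proves both (i) and (ii). Q.E.D.

**§ 6. Remarks.** *A.* After establishing boundedness, the proof in [*1*] makes three arguments by contradiction and one further estimate, each with its own choice of small quantities and indices. All four are replaced by the single display in § 3.

*B.* The shortest earlier proof that I know is the textbook one. In the notation of § 3, with $a_m$ the slope of $f_m$, its central step is

$$f(x^m)-\varepsilon_m\le f_m(y)+[a_m,x^m-y]\le\lambda+\|a_m\|\cdot\|x^m-y\|.$$

To pass to the limit it needs two facts: the continuity of $f$, and a bound on $\|a_m\|$. The proof in § 3 needs only the first, and it involves neither slopes nor norms.

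When $\Omega$ and $\Lambda$ are assumed bounded, the second fact is a hypothesis. The two proofs are then of about the same length, and the gain is one ingredient fewer. Without that assumption, the textbook proof requires an additional theorem, the local boundedness of subgradients [*10*, Theorem 24.7], extended to approximate subgradients because of the tolerances in (2). The present proof requires nothing additional. For instance, § 5 applies as it stands to $F(x)=\|x\|^2$, with $\Omega=E_n$ and $b(A)=\|A\|^2/4$, although this function has no representation with bounded $\Omega$.

*C.* The proof of § 3 remains valid for continuous convex minorants $f_m$, the one equality in the display becoming "$\le$". It also suffices that $f_m(x^i)\le\lambda$ hold for all large $i$, where "large" may depend on $m$.

**§ 7. Example.** The unconstrained Algorithm I of [*1*, § 16] is covered by § 5 whenever its starting set satisfies (1). In [*1*, § 16] that set is asked only to span $E_n$ and to have $0$ in its convex hull. This weaker condition is not enough, as the following example shows.

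Take $n=2$ and $\Lambda=\emptyset$. Let $\Omega^0$ consist of $(1,0)$, $(-1,0)$ and $(0,1)$, with $b=0$ at these points. Let $\Omega$ contain in addition the points $(1,1/j)$, $j=1,2,\dots$, with $b=-1$. Then

$$F(x)=\max\{|x_1|,\ x_2,\ 1+x_1+\max(x_2,0)\},$$

and $p=\tfrac12$, attained at $(-\tfrac12,0)$. Since $\Omega^m$ is finite and contains $\Omega^0$, we have $F^m(x)\ge|x_1|$ for all $x$, and $F^m(0,-t)=0$ for large $t$. Hence every minimizer $x^m$ has first coordinate $0$. It follows that $F^m(x^m)=0$ and $F(x^m)\ge1$ for all $m$, so both (i) and (ii) fail.
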